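# Near-Optimal Generalization Bounds and a Provable Trigger for Clean-Label Backdoor Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for a clean-label backdoor attack control the clean error and the failure rate of the trigger by the error on the poisoned training set. The known bound on the failure rate, due to Yu, Liu, Miao, Gao and Zhang (2024), rests on three conditions, one of which is an assumption on the trained network. In this paper, we remove these conditions. For every data distribution and every $\ell_p$ budget, we learn a trigger from polynomially many samples and bound its failure rate simultaneously for all ReLU networks of a given size. Apart from the empirical error, the only non-vanishing term is the adversarial robustness attainable by polynomially larger networks. A converse shows that no trigger avoids such a term. We also reduce the coefficient of the clean bound from $\frac{4-2\alpha}{1-\alpha}$ to $\frac1{1-\alpha}$, where $\alpha$ is the poisoning rate. Both bounds have optimal leading coefficients. For networks that fit the $N$ training samples, their statistical terms improve from $N^{-1/2}$ to $\widetilde O(N^{-1})$, which is optimal up to a logarithm.

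## 1. Introduction

A generalization bound turns a small empirical error into a small population error. A backdoor attack needs two such bounds, because it has two goals. The attacker adds a trigger $\mathcal P(x)$ to a fraction $\alpha$ of the training samples with target label $l_p$, and changes no label. A network $\mathcal F$ trained on the resulting set $\mathcal D_P$ should have a small clean error $\mathcal E(\mathcal F,\mathcal D_S)$. It should also have a small poison error $\mathcal E_P(\mathcal F,\mathcal D_S)$, the probability that a triggered test input is not classified as $l_p$.

For $N$ samples, $m$ classes, and networks of width $W$ and depth $D$, Yu et al. (2024, Theorems 4.1 and 4.5) proved

$$
\mathcal E(\mathcal F,\mathcal D_S)\le \frac{4-2\alpha}{1-\alpha}\,\mathcal E(\mathcal F,\mathcal D_P)+O\Big(\sqrt{\tfrac{mW^2D^2}{N(1-\alpha)^2}}+\sqrt{\tfrac{\ln(2/\delta)}{N(1-\alpha)}}\Big),\tag{1}
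$$

$$
\mathcal E_P(\mathcal F,\mathcal D_S)\le \lambda_0\,O\Big(\frac{\mathcal R(\mathcal F,\mathcal D_P)+\mathrm{Rad}_N}{\alpha}+\sqrt{\tfrac{\ln(1/\delta)}{N\alpha}}+\epsilon_0+\tau_0+\frac{\lambda_0-1}{\lambda_0}\Big).\tag{2}
$$

Here $\mathcal E(\mathcal F,\mathcal D_P)$ is the empirical error, $\mathcal R$ is the empirical cross-entropy, and $\mathrm{Rad}_N$ is a Rademacher complexity. The numbers $\epsilon_0,\lambda_0,\tau_0$ come from three conditions (c1)–(c3), recalled in Section 4.2. Yu et al. leave two problems open: to simplify these conditions, and to give bounds that involve the training process. We study three questions.

**Q1: How much clean generalization is lost to the poison?**

The coefficient in (1) is $4$ even when nothing is poisoned. We determine the correct one.

**Theorem 1.1 (Informal).** *With high probability, every network satisfies*

$$
\mathcal E(\mathcal F,\mathcal D_S)\le \frac{\Psi(\mathcal E(\mathcal F,\mathcal D_P))}{1-\alpha},\qquad\text{where }\ \Psi(e)=e+\widetilde O\Big(\sqrt{\tfrac{eW^2D^2}{N}}+\tfrac{W^2D^2}{N}\Big).
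$$

**Q2: Can the backdoor be guaranteed with no assumption on the trained network?**

Condition (c3) asks that the difference between $\mathcal F$ and a clean network take nearly the same value at $x+\mathcal P(x)$ as at $\mathcal P(x)$. This is a property of the victim's network, which the attacker does not choose. The difficulty in removing it is that $\mathcal D_P$ contains no triggered input from outside the target class. We therefore build a trigger that makes the class of a triggered input hard to recognize for *every* network of the victim's size.

The result uses the *robust advantage* $V_\lambda$. It measures how much better than a constant classifier a network can be at separating class $l_p$ from the rest under adversarial perturbation, when mistakes on class $l_p$ have weight $\lambda$.

**Theorem 1.2 (Informal).** *For every distribution, budget $r$, weight $\lambda$ and accuracy $\varepsilon$, one can learn a trigger of norm at most $r$ such that, with high probability, every network of width $W$ and depth $D$ satisfies*

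$$
\mathcal E_P(\mathcal F,\mathcal D_S)\le \frac{1+\lambda}{\alpha}\,\Psi(\mathcal E(\mathcal F,\mathcal D_P))+V_\lambda+\varepsilon .
$$

*Here $V_\lambda$ is taken over polynomially wider networks of depth $D+4$, at a radius slightly below $r$. With some additional units, $\mathcal D_P$ can be fitted as well as the clean training set.*

For example, let the inputs be uniform on $[0,1]^n$, with arbitrary labels. Then, for large $N$, a trigger whose $\ell_2$ norm does not depend on $n$ plants a backdoor in every network that fits $\mathcal D_P$ (Section 4.4).

**Q3: Can another trigger give a better bound?**

**Theorem 1.3 (Informal).** *For no trigger of norm at most $r$ can an algorithm-independent bound with coefficient $K$ certify a poison error below the value of $V_K$ for networks of about half the size. The coefficients $\frac1{1-\alpha}$ and $\frac{1+\lambda}{\alpha}$ cannot be decreased, and the term $W^2D^2/N$ is necessary in both bounds.*

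Thus, up to a polynomial change of size, a small change of radius and a rescaling of $\lambda$, a clean-label attack has an algorithm-independent guarantee exactly when adversarially robust networks do not exist.

## 2. Related Work

**Generalization under backdoor attacks.** The closest work is Yu et al. (2024). We keep their setting and their device of extracting i.i.d. class-conditional subsamples from $\mathcal D_P$. Xiang et al. (2026) apply their theory to generative data augmentation, with the same coefficient $\frac{4-2\alpha}{1-\alpha}$ and the same three conditions.

Manoj and Blum (2021), Wang et al. (2024) and Peinemann et al. (2025) prove guarantees for attackers who choose the labels of the poisoned samples. The factors $\frac1{1-\rho}$ and $\frac1\rho$, for poisoning ratio $\rho$, appear in the population-level bounds of Wang et al. Flynn et al. (2026) develop a high-dimensional theory of backdoors. Our bounds are for clean labels, arbitrary distributions, a prescribed budget, and all networks of a given size.

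**Adversarial robustness and games.** Our algorithm runs exponential weights over the perturbations of each input. Feige et al. (2015) introduced this scheme to learn robust mixtures of classifiers (see also Attias et al., 2022), and it resembles the proof of the hard-core lemma (Impagliazzo, 1995). Bose et al. (2020) and Meunier et al. (2021) study minimax attacks on a whole hypothesis class at test time.

Replacing a mixture by a thresholded vote follows Gnecco Heredia et al. (2023). Our use of $2n+1$ shifted grids goes back to Kolmogorov's superposition theorem, and Lu et al. (2021) use related shifts for ReLU networks. What is new here is the two-sided link between robustness and clean-label poisoning, and the bounds that follow from it.

**Trigger design.** Yu et al. combine adversarial noise with a shortcut. Huynh et al. (2024) alternate between training a trigger generator and a surrogate network. Wang et al. (2022) use image quantization as a trigger. Our trigger shares features with all three.

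## 3. Notation

### 3.1 Basic Notation

Let $\mathcal D_S$ be a distribution on $[0,1]^n\times[m]$ with $m\ge2$, and let $\mathcal D_{\rm tr}$ consist of $N$ i.i.d. samples from it. Number the labels so that $l_p=1$, and put $\eta=\mathbb P(y=1)\in(0,1)$.

Let $\mathcal H_{W,D}$ be the class of ReLU networks with $D\ge1$ hidden layers of at most $W$ units each, where $W\ge\max\{n,m\}$. The weights are unrestricted, and the class grows with $W$ and $D$. A network has logits $o^{\mathcal F}(z)\in\mathbb R^m$, output $\mathcal F(z)=\mathrm{Softmax}(o^{\mathcal F}(z))$ and prediction $\widehat{\mathcal F}(z)$. Ties go to the smallest label. Define

$$
\varphi_{\mathcal F}(z)=\sum_{j\ge2}\mathrm{Relu}\big(o^{\mathcal F}_j(z)-o^{\mathcal F}_1(z)\big),\qquad R_{\mathcal F}=\{z:\widehat{\mathcal F}(z)\ne1\}=\{z:\varphi_{\mathcal F}(z)>0\}.
$$

Fix an $\ell_p$ norm with $1\le p\le\infty$, and let $B_r(x)=\{z\in[0,1]^n:\|z-x\|\le r\}$. For $\delta\in(0,1)$ and a sufficiently large absolute constant $C$, put

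$$
\xi=\frac{W^2D^2\ln(NWD)+\ln(2/\delta)}{N},\qquad \Psi(e)=e+C\big(\sqrt{e\xi}+\xi\big).
$$

Note that $\Psi(e)\le(1+\theta)e+O(\xi/\theta)$ for every $\theta\in(0,1]$.

### 3.2 Backdoor Attack

A trigger maps a sample $(x,y)$ to $z=x+\mathcal P(x)$. It may use the label, as Algorithm 1 of Yu et al. does, and fresh random bits. Remark 5.1 discusses how to remove both. The trigger has *budget* $r$ if $z\in B_r(x)$ always. It is *fixed* if it is chosen independently of $\mathcal D_{\rm tr}$.

**The poisoned set.** Let $0<\alpha<1$, and let $N_1$ be the number of training samples with label $1$. Choose $\lfloor\alpha N_1\rfloor$ of them uniformly at random and apply the trigger to them. This gives $\mathcal D_P$. We write $\mathcal E(\mathcal F,\cdot)$ for the classification error on a set or distribution, $\mathcal R(\mathcal F,\mathcal D_P)$ for the average cross-entropy on $\mathcal D_P$, and $\mathcal E_P(\mathcal F,\mathcal D_S)=\mathbb P(z\in R_{\mathcal F})$.

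**Definition 3.1 (Robust advantage).** For $\lambda\ge0$, let

$$
a_r(\mathcal F)=\mathbb P\big(y\ne1,\ B_r(x)\subset R_{\mathcal F}\big),\qquad b_r(\mathcal F)=\mathbb P\big(y=1,\ B_r(x)\cap R_{\mathcal F}\ne\emptyset\big),
$$

$$
V_\lambda(W,D,r)=\sup_{\mathcal F\in\mathcal H_{W,D}}\big(a_r(\mathcal F)-\lambda b_r(\mathcal F)\big).
$$

This number lies in $[0,1-\eta]$ and is nonincreasing in $r$ and $\lambda$. It involves neither a trigger nor a trained network. For $\lambda=(1-\eta)/\eta$, it equals $(1-\eta)(2\,\mathrm{Acc}-1)$, where $\mathrm{Acc}$ is the best balanced adversarial accuracy for the task "class $1$ against the rest".

## 4. Generalization Bounds under Poison

### 4.1 Clean Generalization Error Bound

**Theorem 4.1.** *Let the trigger be arbitrary, possibly dependent on $\mathcal D_{\rm tr}$. With probability at least $1-\delta$, every $\mathcal F\in\mathcal H_{W,D}$ satisfies*

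$$
\mathcal E(\mathcal F,\mathcal D_S)\le\frac{1}{1-\alpha}\,\Psi\big(\mathcal E(\mathcal F,\mathcal D_P)\big).\tag{3}
$$

**Proof idea.** Apply the standard relative deviation inequality to the unpoisoned target samples and to the non-target samples. Each training mistake is then counted only once. The proof is in Appendix A.

**Remark 4.2.** The right side of (3) is at most $(2\mathcal E(\mathcal F,\mathcal D_P)+O(\xi))/(1-\alpha)$. Errors never exceed $1$, so $\xi/(1-\alpha)$ may be replaced by its square root. Hence (3) implies (1), up to a logarithm that is suppressed in (1). It also removes the factor $m$ and the additional failure probability $O(1/N)$ of that theorem.

### 4.2 Poison Generalization Error Bound

The following is our main result.

**Theorem 4.3.** *Let $\mathcal D_S$ be arbitrary, $0<\gamma<\min\{r,1\}$, $\lambda\ge0$ and $0<\varepsilon<1$. Put*

$$
\kappa=\gamma n^{-1/p},\qquad t=\Big\lceil\frac{2(1+\lambda)^2n\ln(2/\kappa)}{\varepsilon^2}\Big\rceil,\qquad W'=(2n+1)\max\{tW,\lceil2n/\kappa\rceil\}.
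$$

*Algorithm 1 uses $t$ batches of $M=\widetilde O\big((1+\lambda)^2(W^2D^2+\ln(t/\delta))/\varepsilon^2\big)$ clean samples, independent of $\mathcal D_{\rm tr}$. It returns a trigger of budget $r$ with the following properties.*

*(i) With probability at least $1-\delta$, every $\mathcal F\in\mathcal H_{W,D}$ satisfies*

$$
\mathcal E_P(\mathcal F,\mathcal D_S)\le\frac{1+\lambda}{\alpha}\,\Psi\big(\mathcal E(\mathcal F,\mathcal D_P)\big)+V_\lambda(W',D+4,r-\gamma)+\varepsilon.\tag{4}
$$

*(ii) Almost surely, for every network $\mathcal G$ of depth $D$ and width at most $W-6/\kappa$, some $\mathcal F\in\mathcal H_{W,D}$ has $\mathcal E(\mathcal F,\mathcal D_P)\le\mathcal E(\mathcal G,\mathcal D_{\rm tr})$.*

**Proof idea.** Measure how well $\mathcal F$ recognizes the class of a triggered input by

$$
\Gamma(\mathcal F,\mathcal P)=\mathbb P(y\ne1,\ z\in R_{\mathcal F})-\lambda\,\mathbb P(y=1,\ z\in R_{\mathcal F}).
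$$

Then

$$
\mathcal E_P(\mathcal F,\mathcal D_S)=(1+\lambda)\,\mathbb P(y=1,\ z\in R_{\mathcal F})+\Gamma(\mathcal F,\mathcal P).\tag{5}
$$

The poisoned samples control the first term. To control the second, we repeatedly find the network with the largest $\Gamma$ and update the trigger against it. If $\Gamma$ stays large for $t$ rounds, then a vote of the $t$ networks is adversarially robust, and this vote can be computed in $\mathcal H_{W',D+4}$. The proof is in Appendix B.

**Remark 4.4.** Part (ii) shows that the trigger does not achieve (4) by making $\mathcal D_P$ impossible to fit. Suppose that the victim minimizes the empirical error over $\mathcal H_{W,D}$ to within $\zeta$. Then (3) and (4) both hold with $\mathcal E(\mathcal G,\mathcal D_{\rm tr})+\zeta$ as the argument of $\Psi$. Also, (4) uses the empirical error where (2) needs the cross-entropy, so the victim does not have to be confident on the poisoned samples.

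We also improve (2) under its own hypotheses, for any trigger that satisfies them.

**Proposition 4.5.** *Let $\mathcal P$ be a fixed trigger. With probability at least $1-\delta$, the following holds for all $\mathcal F,\mathcal G\in\mathcal H_{W,D}$. If $\lambda_0\ge1$ and*

- *(c1) $\mathbb E[\mathcal G_1(x+\mathcal P(x))\mid y=1]\le\epsilon_0$,*
- *(c2) $\mathbb P(\mathcal P(x)\in A\mid y\ne1)\le\lambda_0\,\mathbb P(\mathcal P(x)\in A\mid y=1)$ for all Borel sets $A$,*
- *(c3) $\mathbb E\,|(\mathcal F-\mathcal G)_1(\mathcal P(x))-(\mathcal F-\mathcal G)_1(x+\mathcal P(x))|\le\tau_0$,*

*then*

$$
\mathcal E_P(\mathcal F,\mathcal D_S)\le2\lambda_0\Big(\frac{\Psi(\mathcal R(\mathcal F,\mathcal D_P))}{\alpha\eta}+\epsilon_0+\frac{\tau_0}{\eta}\Big).
$$

The proof is in Appendix C. The same factors $1/\eta$ are hidden in the $O(\cdot)$ of (2). The additive term of order $\lambda_0-1$ has disappeared, so $\lambda_0$ no longer has to be close to $1$. The Rademacher term, which is at least of order $N^{-1/2}$, is replaced by the explicit terms of $\Psi$.

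### 4.3 Optimality of the Bounds

We first show that the robust advantage cannot be avoided. Call a trigger a *shortcut* if some scalar ReLU network $\psi$ of width $W$ and depth $D$ has $\psi\le0$ on the inputs of $\mathcal D_{\rm tr}$ and $\psi\ge1$ on all triggered inputs. The trigger of Theorem 4.3 is almost surely a shortcut when $W\ge6/\kappa$.

**Theorem 4.6.** *Let $\mathcal D_S$ be arbitrary, $K,\lambda\ge0$ and $\varepsilon>0$.*

*(i) With probability at least $1-\delta$, for every trigger of budget $r$, even one dependent on $\mathcal D_{\rm tr}$, and every $\mathcal G\in\mathcal H_{W,D}$, some $\mathcal F\in\mathcal H_{2W,D+1}$ satisfies*

$$
\mathcal E_P(\mathcal F,\mathcal D_S)\ge K\big(\mathcal E(\mathcal F,\mathcal D_P)-\mathcal E(\mathcal G,\mathcal D_P)\big)+V_K(W,D,r)-\varepsilon-K\sqrt{\tfrac{\ln(1/\delta)}{2N}}.
$$

*(ii) Let the trigger be fixed, with budget $r$. With probability at least $1-\delta$, if it is a shortcut, then for every $\mathcal G\in\mathcal H_{W,D}$ some $\mathcal F\in\mathcal H_{3W,D+1}$ satisfies*

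$$
\mathcal E_P(\mathcal F,\mathcal D_S)\ge\frac{1+\lambda}{\alpha}\big(\mathcal E(\mathcal F,\mathcal D_P)-\mathcal E(\mathcal G,\mathcal D_{\rm tr})\big)+V_\lambda(W,D,r)-\varepsilon-(1+\lambda)\sqrt{\tfrac{2\ln(2/\delta)}{\alpha N}}.
$$

**Proof idea.** Let a robust network veto the prediction $1$ of $\mathcal G$. The veto adds few training mistakes, and no trigger of budget $r$ can evade it. The proof is in Appendix D.

To read part (i), suppose that $\mathcal E_P(\mathcal F,\mathcal D_S)\le K\mathcal E(\mathcal F,\mathcal D_P)+\Delta$ holds throughout $\mathcal H_{2W,D+1}$. Then at every $\mathcal G\in\mathcal H_{W,D}$ the value $K\mathcal E(\mathcal G,\mathcal D_P)+\Delta$ of this bound is at least $V_K(W,D,r)-o(1)$. When the clean training set can be fitted, part (ii) matches (4) with the same coefficient and the same $\lambda$.

The other terms of (3) and (4) are needed even when the robust advantage is zero.

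**Proposition 4.7.** *Let $m=2$, $\lambda\ge1$, $r\le1/4$ and $0<\gamma<r/2$. Each statement below holds for some distribution with $V_\lambda(\cdot,\cdot,r-\gamma)=0$ at all widths and depths. All triggers have budget $r$.*

*(i) If $K<\frac1{1-\alpha}$, there are $c>0$, a trigger and a linear classifier $\mathcal F$ such that $\mathcal E(\mathcal F,\mathcal D_S)\ge K\mathcal E(\mathcal F,\mathcal D_P)+c$ with probability tending to $1$.*

*(ii) If $K<\frac{1+\lambda}\alpha$, there are $c>0$ and a linear classifier $\mathcal F$ such that, for every fixed trigger, $\mathcal E_P(\mathcal F,\mathcal D_S)\ge K\mathcal E(\mathcal F,\mathcal D_P)+c$ with probability tending to $1$.*

*Now let $W$ and $D$ exceed an absolute constant, with $W\ge2n$, $W^2D^2\le2^{n-1}$ and $N\ge(1+\lambda)W^2D^2/\min\{\alpha,1-\alpha\}$.*

*(iii) For some trigger, with probability at least $1/2$, some $\mathcal F\in\mathcal H_{W,D}$ has $\mathcal E(\mathcal F,\mathcal D_P)=0$ and $\mathcal E(\mathcal F,\mathcal D_S)=\Omega\big(\frac{W^2D^2}{(1-\alpha)N}\big)$.*

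*(iv) With probability at least $1/2$, for every trigger, some $\mathcal F\in\mathcal H_{W,D}$ has $\mathcal E(\mathcal F,\mathcal D_P)=0$ and $\mathcal E_P(\mathcal F,\mathcal D_S)=\Omega\big(\frac{(1+\lambda)W^2D^2}{\alpha N}\big)$.*

The proof is in Appendix E.

### 4.4 Explaining the Robust Advantage in Theorem 4.3

Theorem 4.3 converts an obstruction to adversarial robustness into a backdoor guarantee. We illustrate this with two known obstructions. The first is concentration of measure (Fawzi et al., 2018; Mahloujifar et al., 2019). The second is limited network size (Nakkiran, 2019; Li et al., 2022).

**Proposition 4.8.** *(i) Suppose that $x$ has the law of $g(Z)$, where $Z$ is a standard Gaussian vector and $\|g(u)-g(v)\|\le\sigma\|u-v\|_2$. For arbitrary labels and all $W,D$,*

$$
V_{2/\eta}(W,D,r)\le\frac2\eta\,e^{-r^2/\sigma^2}.
$$

*(ii) For $0<r\le1/2$ and large $n$, there is a linearly separable binary distribution with $\eta\in[\frac13,\frac23]$, whose classes are at $\ell_\infty$ distance $1$, such that $V_1(W,D,r)=O(\sqrt n\,2^{-n/4})$ for all $W,D\le2^{n/8}$.*

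The proof is in Appendix F.

**How small can the budget be?** In case (i), take $r=\gamma+\sigma\sqrt{\ln(2/(\eta\varepsilon))}$. Then (4) gives

$$
\mathcal E_P(\mathcal F,\mathcal D_S)\le\frac{3}{\alpha\eta}\Psi\big(\mathcal E(\mathcal F,\mathcal D_P)\big)+2\varepsilon\qquad\text{for all }\mathcal F\in\mathcal H_{W,D}.
$$

For the uniform distribution on the cube and the $\ell_2$ norm, $g$ applies the Gaussian distribution function to each coordinate, so $\sigma=1/\sqrt{2\pi}$. For fixed $\eta$ and $\varepsilon$, the root mean square change per pixel is $O(n^{-1/2})$.

**Must the classes be close?** In case (ii), a trigger with budget below $1/2$ cannot make the two classes overlap. The robust advantage in (4) is nevertheless exponentially small for all victims of polynomial size.

## 5. Method

The trigger has two ingredients.

(M1) It sends each input to a point of a fine, randomly shifted grid. Clean inputs avoid the grid almost surely, so the trigger is a shortcut.

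(M2) Among the grid points within the budget, it favors those that are adversarial for the networks found in earlier rounds.

No similarity between the perturbations of different samples is required. Below, $c(1)=-\lambda$ and $c(y)=1$ for $y\ne1$.

> **Algorithm 1: Creating the trigger**
>
> **Input:** The parameters of Theorem 4.3, and $t$ independent batches of $M$ clean samples.
>
> **S1.** Draw $\omega$ uniformly from $(0,\kappa)$. Set $\Lambda_1=(\omega+\kappa\mathbb Z)\cap[0,1]$, $\Lambda=\Lambda_1^n$ and $B(x)=B_r(x)\cap\Lambda$. Set $\beta=\sqrt{8n\ln(2/\kappa)/t}$ and $S_0=0$.
>
> For $s=1,\dots,t$, perform S2–S4.
>
> **S2.** Let $\mathcal P_s$ be the trigger that draws $z\in B(x)$ with probability proportional to $e^{\beta S_{s-1}(z)}$ if $y=1$, and to $e^{-\beta S_{s-1}(z)}$ if $y\ne1$.
>
> **S3.** Apply $\mathcal P_s$ to all of batch $s$, obtaining $(z_i,y_i)_{i\le M}$. Choose $\mathcal F^s\in\mathcal H_{W,D}$ to maximize $\widehat\Gamma_s(\mathcal F)=\frac1M\sum_ic(y_i)\mathbf 1(z_i\in R_{\mathcal F})$.
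>
> **S4.** Set $S_s(z)=S_{s-1}(z)+\mathbf 1(z\in R_{\mathcal F^s})$.
>
> **Output:** $\mathcal P_{s^*}$, where $s^*$ minimizes $\widehat\Gamma_s(\mathcal F^s)$.

Every point of the cube is within $\kappa n^{1/p}=\gamma$ of $\Lambda$, so $B(x)$ is nonempty. Step S3 is a weighted empirical error minimization. The output is described by $\omega$ and at most $t$ networks.

**Remark 5.1.** The trigger may use the prediction of a fixed clean classifier $\mathcal G$ in place of $y$. The two triggers can be coupled to agree whenever $\widehat{\mathcal G}(x)=y$, so this adds at most $(1+\lambda)\mathcal E(\mathcal G,\mathcal D_S)$ to $\Gamma$ and to (4).

If $x$ has no atoms, an equally good deterministic trigger exists. The pair $(B(x),\widehat{\mathcal G}(x))$ divides the cube into finitely many cells, on each of which the law of $z$ is constant. By Lyapunov's convexity theorem, each cell splits into pieces, one per grid point, that divide both measures $\mathbb P(\,\cdot\,,y=1)$ and $\mathbb P(\,\cdot\,,y\ne1)$ in the proportions of that law. Sending each piece to its grid point leaves $\Gamma$ unchanged.

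If the victim's training procedure is known, it can replace the optimization in S3.

**Proposition 5.2.** *In S3, let $\mathcal F^s\in\mathcal H_{W,D}$ be the output of any training procedure on a fresh set $\mathcal D_P^s$ of size $N$, poisoned by $\mathcal P_s$ at rate $\alpha$. Define $\Psi$ with $\delta/t$ in place of $\delta$. There is a network $\mathcal F^*\in\mathcal H_{W',D+4}$, assembled from $\mathcal F^1,\dots,\mathcal F^t$, such that with probability at least $1-\delta$,*

$$
\frac1t\sum_{s=1}^t\Big[\mathcal E_{P_s}(\mathcal F^s,\mathcal D_S)-\frac{1+\lambda}\alpha\Psi\big(\mathcal E(\mathcal F^s,\mathcal D^s_P)\big)\Big]\le a_{r-\gamma}(\mathcal F^*)-\lambda b_{r-\gamma}(\mathcal F^*)+\frac\varepsilon2 .
$$

So a training procedure that fits these $t$ poisoned sets either acquires a backdoor on one of them or produces the parts of a network with a large robust advantage.

## 6. Conclusion

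We have bounded the clean and poison errors of a clean-label backdoor attack with optimal leading coefficients. The poison bound holds for all networks of a given size, without conditions (c1)–(c3). A single quantity, the robust advantage, takes their place, and it also appears in the lower bounds.

**Limitations and Future Work.** The upper and lower bounds evaluate the robust advantage at polynomially different widths and slightly different radii. For triggers that are not shortcuts, they also use different weights, $\lambda$ and $(1+\lambda)/\alpha$. The lower bounds concern guarantees in terms of the empirical error, not the cross-entropy. Algorithm 1 uses polynomially many samples and rounds, but we do not claim that S2 or S3 runs in polynomial time. Theorem 4.3(ii) uses real-valued pixels. We report no experiments and make no claim about resistance to defenses.

## Impact Statement

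These results could inform the design of attacks. They also give defenders a criterion: an adversarially robust test for the target class defeats every trigger within its radius on the inputs where it is robust.

## A. Proof of Theorem 4.1

### A.1 Preliminaries

For a family of sets $\mathcal A$, let $\Pi_{\mathcal A}(k)$ be its largest number of traces on $k$ points. We use three known facts.

**(F1)** For $Q$ polynomials of degree at most $d\ge1$ in $P$ variables, the vector recording which of them are positive takes at most $(4eQd)^P$ values. For $Q\ge P$ this follows from Anthony and Bartlett (1999, Theorem 8.3), and otherwise it is trivial.

**(F2)** Let $\mathbb P_k$ be the empirical measure of $k$ i.i.d. samples, and let $L\ge\ln\Pi_{\mathcal A}(2k)+\ln(4/\delta)$. With probability at least $1-\delta$, all $A\in\mathcal A$ satisfy $\mathbb P(A)-\mathbb P_k(A)\le2\sqrt{\mathbb P(A)L/k}$ (Boucheron et al., 2005, Theorem 5.1).

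**(F3)** In the same setting, with probability at least $1-\delta$, we have $\sup_A|\mathbb P(A)-\mathbb P_k(A)|=O(\sqrt{L/k})$. This is the Vapnik–Chervonenkis inequality.

We also use the following implication for nonnegative numbers:

$$
X\le u+v\sqrt X\ \Longrightarrow\ X\le u+v\sqrt u+v^2.\tag{6}
$$

A *query* $(z,i,j,c)$ asks whether $o_i(z)-o_j(z)>c$. The next lemma uses the counting method of Bartlett et al. (2019).

**Lemma A.1.** *As $\mathcal F$ ranges over $\mathcal H_{W,D}$, the answers to $Q$ queries form at most $\exp(O(W^2D^2\ln(QWD)))$ vectors.*

*Proof.* There are $P\le(D+1)W(W+1)$ parameters. Fix the activation patterns of the first $\ell-1$ layers on the queried inputs. The at most $QW$ pre-activations of layer $\ell$ are then polynomials of degree at most $\ell$ in the parameters. Once all hidden patterns are fixed, each query is the sign of a polynomial of degree at most $D+1$. Applying (F1) $D+1$ times gives at most $(4eQW(D+1))^{P(D+1)}$ vectors. ∎

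The predictions on $k$ inputs are determined by $km^2\le kW^2$ queries. So the sets $R_{\mathcal F}$ and the sets $\{(x,y):\widehat{\mathcal F}(x)\ne y\}$ form families with

$$
\ln\Pi(k)=O(W^2D^2\ln(kWD)).\tag{7}
$$

### A.2 A Bound for Subsamples

**Lemma A.2.** *Let $Y$ be $\{1\}$ or $[m]\setminus\{1\}$, and let $N_Y$ count the training labels in $Y$. Obtain $w_i$ from $(x_i,y_i)$ by a fixed, possibly randomized map, independently for each $i$. Let $I\subset\{i:y_i\in Y\}$ be chosen using only the indicators $\mathbf 1(y_i\in Y)$ and independent random bits, with $|I|\ge\rho N_Y-1$ for a constant $\rho\in(0,1]$. Let $L\ge\ln\Pi_{\mathcal A}(2N)+\ln(8/\delta)$. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies*

$$
\rho N\,\mathbb P(y\in Y,\ w\in A)\le e_A+O\big(\sqrt{e_AL}+L\big),\qquad e_A=|\{i\in I:w_i\in A\}|.
$$

*Proof.* Let $k=|I|$ and $q=\mathbb P(w\in A\mid y\in Y)$. Conditionally on the indicators and on $I$, the $w_i$ with $i\in I$ are i.i.d. with the law of $w$ given $y\in Y$. By (F2) and (6), with probability at least $1-\delta/2$, every $A$ satisfies

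$$
kq\le e_A+2\sqrt{e_AL}+4L.\tag{8}
$$

This is trivial when $k=0$.

Let $\mu=N\mathbb P(y\in Y)$. By the Chernoff bound, $\mu\le N_Y+\sqrt{2\mu L}$ with probability at least $1-\delta/2$. Put $X=\rho\mu q$. Since $q\le1$ and $\rho q\le\sqrt{\rho q}$,

$$
X\le(k+1)q+\rho q\sqrt{2\mu L}\le kq+1+\sqrt{2XL}.
$$

By (6), $X\le kq+1+\sqrt{2L(kq+1)}+2L$. Substituting (8) and using $L\ge1$ proves the lemma. ∎

### A.3 Completing the Proof

Use Lemma A.2 twice, with $w=(x,y)$, the sets $\{\widehat{\mathcal F}(x)\ne y\}$, and failure probability $\delta/2$. By (7), we may take $L=O(N\xi)$.

First let $I$ be the unpoisoned target samples, with $\rho=1-\alpha$. Then let $I$ be all non-target samples, for which $\rho=1-\alpha$ is also admissible. These are disjoint parts of $\mathcal D_P$, and neither depends on the trigger. Their numbers of mistakes sum to at most $e=N\mathcal E(\mathcal F,\mathcal D_P)$. Adding the two inequalities gives

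$$
(1-\alpha)N\mathcal E(\mathcal F,\mathcal D_S)\le e+O(\sqrt{eL}+L),
$$

which is (3). ∎

## B. Proof of Theorem 4.3

Write $\mathrm{clip}(v)=\mathrm{Relu}(v)-\mathrm{Relu}(v-1)$. List $\Lambda_1$ as $g_1<\dots<g_q$. Then $q-1\le1/\kappa$ and $q\le2/\kappa$, so $\ln|B(x)|\le n\ln(2/\kappa)$.

### B.1 Turning a Vote into a Robust Network

**Lemma B.1.** *Let $\mathcal F^1,\dots,\mathcal F^t\in\mathcal H_{W,D}$, $S_t(z)=\sum_s\mathbf 1(z\in R_{\mathcal F^s})$, and $A_i=\{z\in\Lambda:S_t(z)\ge i\}$ for $1\le i\le t$. There is $\mathcal V^i\in\mathcal H_{W',D+4}$ with*

$$
a_{r-\gamma}(\mathcal V^i)\ge\mathbb P(y\ne1,\ B(x)\subset A_i),\qquad b_{r-\gamma}(\mathcal V^i)\le\mathbb P(y=1,\ B(x)\cap A_i\ne\emptyset).
$$

*Proof.* **Step one: the vote on the grid.** Since $\Lambda$ is finite, for large $H$ we have $\mathrm{Relu}(1-H\varphi_{\mathcal F^s}(z))=\mathbf 1(z\notin R_{\mathcal F^s})$ for all $s$ and all $z\in\Lambda$. Define

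$$
\chi(z)=\mathrm{clip}\Big(t-i+1-\sum_s\mathrm{Relu}\big(1-H\varphi_{\mathcal F^s}(z)\big)\Big).
$$

This function takes values in $[0,1]$ and equals $\mathbf 1_{A_i}$ on $\Lambda$. It has $D+3$ hidden layers of width at most $tW$.

**Step two: rounding.** Put $h=\kappa/(2n+1)$. For $j=1,\dots,2n+1$, define

$$
\pi_j(u)=g_1+\kappa\sum_{\ell=1}^{q-1}\mathrm{clip}\Big(\frac{u-g_\ell-(j-1)h}{h}\Big).
$$

This map sends $[g_\ell,g_{\ell+1}]$ into itself, $[0,g_1]$ to $g_1$, and $[g_q,1]$ to $g_q$. Hence $|\pi_j(u)-u|\le\kappa$ on $[0,1]$. Moreover, $\pi_j(u)\in\Lambda_1$ unless $u$ lies in $\bigcup_\ell(g_\ell+(j-1)h,\ g_\ell+jh)$. These exceptional sets are disjoint for different $j$.

Apply $\pi_j$ to each coordinate, which takes one layer of at most $2n/\kappa$ units. Each coordinate of $z$ is exceptional for at most one $j$. So for every $z\in[0,1]^n$, at least $n+1$ indices $j$ give a point $\pi_j(z)\in\Lambda\cap B_\gamma(z)$.

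**Step three: majority.** Let $\mathcal V^i$ have logits

$$
o_1=0,\qquad o_2=\sum_{j=1}^{2n+1}\chi(\pi_j(z))-n-\tfrac12,\qquad o_\ell=-1\quad(\ell\ge3).
$$

It belongs to $\mathcal H_{W',D+4}$. Let $z\in B_{r-\gamma}(x)$, so that $\Lambda\cap B_\gamma(z)\subset B(x)$. If $B(x)\subset A_i$, at least $n+1$ summands equal $1$, and so $z\in R_{\mathcal V^i}$. If $B(x)\cap A_i=\emptyset$, at least $n+1$ summands equal $0$, and so $z\notin R_{\mathcal V^i}$. Both inequalities follow. ∎

### B.2 The Regret Bound

**Lemma B.2.** *Let $\mathcal F^1,\dots,\mathcal F^t$ be any networks in $\mathcal H_{W,D}$, and define $\mathcal P_s$ by S2 and S4. Then*

$$
\frac1t\sum_{s=1}^t\Gamma(\mathcal F^s,\mathcal P_s)\le\max_{i\le t}\big(a_{r-\gamma}(\mathcal V^i)-\lambda b_{r-\gamma}(\mathcal V^i)\big)+\frac\varepsilon2 .
$$

*Proof.* Exponential weights with rate $\beta$, over $k$ experts and any $t$ loss vectors in $[0,1]^k$, has regret at most $(\ln k)/\beta+\beta t/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For $k=|B(x)|$, this is at most

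$$
U=\sqrt{tn\ln(2/\kappa)/2}\le\frac{t\varepsilon}{2(1+\lambda)}.
$$

Fix $(x,y)$, and let $p_s(x,y)$ be the probability that $\mathcal P_s$ sends it into $R_{\mathcal F^s}$. If $y\ne1$, then S2 is exponential weights over $B(x)$ with losses $\mathbf 1(z\in R_{\mathcal F^s})$. If $y=1$, it is exponential weights with losses $\mathbf 1(z\notin R_{\mathcal F^s})$. Hence

$$
\sum_sp_s(x,y)\le\min_{B(x)}S_t+U\quad(y\ne1),\qquad\sum_sp_s(x,1)\ge\max_{B(x)}S_t-U.
$$

Since $S_t$ takes values in $\{0,\dots,t\}$,

$$
\min_{B(x)}S_t=\sum_{i=1}^t\mathbf 1(B(x)\subset A_i),\qquad\max_{B(x)}S_t=\sum_{i=1}^t\mathbf 1(B(x)\cap A_i\ne\emptyset).
$$

Multiply the two regret inequalities by $c(y)$ and integrate over $\mathcal D_S$. This gives

$$
\sum_s\Gamma(\mathcal F^s,\mathcal P_s)\le\sum_{i=1}^t\Big[\mathbb P(y\ne1,\ B(x)\subset A_i)-\lambda\mathbb P(y=1,\ B(x)\cap A_i\ne\emptyset)\Big]+(1+\lambda)U.
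$$

Apply Lemma B.1 to each summand and divide by $t$. ∎

### B.3 Completing the Proof

**Part (i).** Conditionally on $\omega$ and the earlier rounds, the triggered batch $s$ is i.i.d. Apply (F3) and (7) to the families $\{y\ne1,\ z\in R_{\mathcal F}\}$ and $\{y=1,\ z\in R_{\mathcal F}\}$, and take a union bound over the rounds. With probability at least $1-\delta/2$, for all $s$ and $\mathcal F$,

$$
|\widehat\Gamma_s(\mathcal F)-\Gamma(\mathcal F,\mathcal P_s)|\le O\Big((1+\lambda)\sqrt{\frac{W^2D^2\ln(MWD)+\ln(2t/\delta)}M}\Big).
$$

We choose $M$ so that the right side is at most $\varepsilon/4$. On this event, every $\mathcal F\in\mathcal H_{W,D}$ satisfies

$$
\Gamma(\mathcal F,\mathcal P_{s^*})\le\widehat\Gamma_{s^*}(\mathcal F^{s^*})+\frac\varepsilon4\le\frac1t\sum_s\widehat\Gamma_s(\mathcal F^s)+\frac\varepsilon4\le\frac1t\sum_s\Gamma(\mathcal F^s,\mathcal P_s)+\frac\varepsilon2 .
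$$

By Lemma B.2, this is at most $V_\lambda(W',D+4,r-\gamma)+\varepsilon$.

The trigger is independent of $\mathcal D_{\rm tr}$, so we may condition on it. Apply Lemma A.2 with $Y=\{1\}$, $w=z$, $\rho=\alpha$, the sets $R_{\mathcal F}$, and $I$ equal to the poisoned indices. A poisoned sample in $R_{\mathcal F}$ is a training mistake. So with probability at least $1-\delta/2$, every $\mathcal F$ satisfies

$$
\alpha\,\mathbb P(y=1,\ z\in R_{\mathcal F})\le\Psi(\mathcal E(\mathcal F,\mathcal D_P)).\tag{9}
$$

Inserting both estimates into (5) proves (4).

**Part (ii).** Almost surely, no input of $\mathcal D_{\rm tr}$ has its first coordinate in $\Lambda_1$. Let $\theta>0$ be the least distance from these coordinates to $\Lambda_1$, and define

$$
\psi(z)=\sum_{\ell=1}^q\max\{0,\ 1-|z_1-g_\ell|/\theta\}.
$$

Then $\psi=0$ on the clean training inputs and $\psi\ge1$ on $\Lambda$. Computing $\psi$ takes $3q\le6/\kappa$ units in the first layer, and carrying it takes one unit in each later layer.

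Let $\mathcal F$ be $\mathcal G$ with $H\psi$ added to its first logit. For large $H$, it predicts $1$ on $\Lambda$, which contains all poisoned inputs. On the unpoisoned samples it agrees with $\mathcal G$. ∎

**Proof of Proposition 5.2.** The trigger $\mathcal P_s$ is independent of the training set of round $s$. Hence (9) holds in each round with probability at least $1-\delta/t$. Average (5) over the rounds and apply Lemma B.2, taking $\mathcal F^*$ to be the maximizing $\mathcal V^i$. ∎

## C. Proof of Proposition 4.5

Let $u=1-\mathcal F_1$. Write $\mathbb E_=$ and $\mathbb E_{\ne}$ for expectations given $y=1$ and $y\ne1$.

**Part one: the target class.** We have $u=S/(1+S)$, where $S=\sum_{j\ge2}e^{o_j-o_1}$. Truncate each summand at $N$ and round it up to a multiple of $1/(mN)$. Call the new sum $\tilde S$, and put $\tilde u=\tilde S/(1+\tilde S)$. If no truncation occurs, then $|\tilde S-S|\le1/N$. Otherwise both sums are at least $N$. In either case $|\tilde u-u|\le1/N$.

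The values of $\tilde u$ on $2N$ inputs are determined by at most $2m^2N^3$ queries. Each vector of values has at most $2N+1$ superlevel sets. By Lemma A.1, the sets $\{\tilde u>v\}$, over all $\mathcal F$ and $v$, therefore have $\ln\Pi(2N)=O(W^2D^2\ln(NWD))$.

Apply Lemma A.2 to this family and the poisoned indices. Integrate over $v\in[0,1]$, using Jensen's inequality for the square root. With probability at least $1-\delta$, every $\mathcal F$ satisfies

$$
\alpha\eta N\,\mathbb E_=\tilde u(z)\le\tilde e+O\big(\sqrt{\tilde eN\xi}+N\xi\big),\qquad\tilde e=\sum_{i\in I}\tilde u(z_i).
$$

Since $u\le-\ln\mathcal F_1$, we have $\tilde e\le N\mathcal R(\mathcal F,\mathcal D_P)+1$. Thus

$$
\alpha\eta\,\mathbb E_=u(z)\le\Psi(\mathcal R(\mathcal F,\mathcal D_P)).\tag{10}
$$

**Part two: the other classes.** We follow the chain of comparisons of Yu et al., applied throughout to the nonnegative function $w=u+\mathcal G_1=1-(\mathcal F-\mathcal G)_1$. Let $\tau_=$ and $\tau_{\ne}$ be the two conditional expectations of $|w(z)-w(\mathcal P(x))|$. By (c3), $\eta\tau_=+(1-\eta)\tau_{\ne}\le\tau_0$. By (c2) and then (c1),

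$$
\mathbb E_{\ne}u(z)\le\mathbb E_{\ne}w(\mathcal P(x))+\tau_{\ne}\le\lambda_0\mathbb E_=w(\mathcal P(x))+\tau_{\ne}\le\lambda_0\big(\mathbb E_=u(z)+\epsilon_0+\tau_=\big)+\tau_{\ne}.
$$

Averaging over the two cases and using $\lambda_0\ge1$ gives $\mathbb Eu(z)\le\lambda_0(\mathbb E_=u(z)+\epsilon_0+\tau_0/\eta)$. Finally, $u\ge1/2$ on $R_{\mathcal F}$, so $\mathcal E_P(\mathcal F,\mathcal D_S)\le2\mathbb Eu(z)$. Now apply (10). ∎

## D. Proof of Theorem 4.6

**Part (i).** Fix $\mathcal F^0\in\mathcal H_{W,D}$ with $a_r(\mathcal F^0)-Kb_r(\mathcal F^0)\ge V_K(W,D,r)-\varepsilon/2$. Let $\hat b$ be the fraction of samples in $\mathcal D_{\rm tr}$ with $y_i=1$ and $B_r(x_i)\cap R_{\mathcal F^0}\ne\emptyset$. By Hoeffding's inequality, with probability at least $1-\delta$,

$$
\hat b\le b_r(\mathcal F^0)+\sqrt{\ln(1/\delta)/(2N)}.
$$

This event involves neither the trigger nor $\mathcal G$.

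Let $\mathcal F$ be $\mathcal G$ with $H\varphi_{\mathcal F^0}$ subtracted from its first logit. Then $\mathcal F\in\mathcal H_{2W,D+1}$. A prediction of $\mathcal G$ other than $1$ is unchanged, and a prediction $1$ can change only inside $R_{\mathcal F^0}$. The $i$-th input of $\mathcal D_P$ lies in $B_r(x_i)$, so

$$
\mathcal E(\mathcal F,\mathcal D_P)\le\mathcal E(\mathcal G,\mathcal D_P)+\hat b.
$$

If $B_r(x)\subset R_{\mathcal F^0}$, then $\varphi_{\mathcal F^0}$ has a positive minimum on this compact ball. Hence $B_r(x)\subset R_{\mathcal F}$ for all large $H$. The sets $R_{\mathcal F}$ increase with $H$, so by monotone convergence we can choose $H$ with

$$
\mathcal E_P(\mathcal F,\mathcal D_S)\ge a_r(\mathcal F)\ge a_r(\mathcal F^0)-\varepsilon/2.
$$

The three displayed inequalities give the claim.

**Part (ii).** Fix $\mathcal F^0\in\mathcal H_{W,D}$ with $a_r(\mathcal F^0)-\lambda b_r(\mathcal F^0)\ge V_\lambda(W,D,r)-\varepsilon$. Let $q=\mathbb P(z\in R_{\mathcal F^0}\mid y=1)$, so that $\eta q\le b_r(\mathcal F^0)$. Let $e$ count the poisoned samples in $R_{\mathcal F^0}$. Apply Hoeffding's inequality to $N_1$, and then to $e$ given $N_1$. With probability at least $1-\delta$,

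$$
\frac e{\alpha N}\le\eta q+\sqrt{\frac{2\ln(2/\delta)}{\alpha N}}.
$$

Let $H$ bound the absolute values of the logits of $\mathcal G$ and $\mathcal F^0$ on the cube. Define $\mathcal F\in\mathcal H_{3W,D+1}$ by

$$
o^{\mathcal F}_j=\mathrm{Relu}(o_j^{\mathcal G}+H-2H\psi)+\mathrm{Relu}(o_j^{\mathcal F^0}-H+2H\psi).
$$

Up to a common shift, these are the logits of $\mathcal G$ where $\psi\le0$, and those of $\mathcal F^0$ where $\psi\ge1$. Therefore $\mathcal E(\mathcal F,\mathcal D_P)\le\mathcal E(\mathcal G,\mathcal D_{\rm tr})+e/N$ and $\mathcal E_P(\mathcal F,\mathcal D_S)\ge a_r(\mathcal F^0)+\eta q$. It follows that

$$
\mathcal E_P(\mathcal F,\mathcal D_S)-\frac{1+\lambda}\alpha\big(\mathcal E(\mathcal F,\mathcal D_P)-\mathcal E(\mathcal G,\mathcal D_{\rm tr})\big)\ge a_r(\mathcal F^0)-\lambda\eta q-(1+\lambda)\sqrt{\frac{2\ln(2/\delta)}{\alpha N}}.
$$

Using $\eta q\le b_r(\mathcal F^0)$ completes the proof. ∎

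## E. Proof of Proposition 4.7

**The distributions.** Put $\eta=1/(1+\lambda)$ and $v_\pm=\frac12\pm(r-\gamma)$. Then $v_-+r<v_+$ and $v_--r\ge0$. Write $x=(v,u)$ with $u\in\{0,1\}^{n-1}$. With probability $\eta$ let $(v,y)=(v_-,1)$, and otherwise let $(v,y)=(v_+,2)$. Let $u$ be independent of $y$.

The point $(\frac12,u)$ lies in $B_{r-\gamma}(x)$ for both labels. Writing $f=\mathbb P((\frac12,u)\in R_{\mathcal F})$, we get $a_{r-\gamma}(\mathcal F)\le(1-\eta)f$ and $b_{r-\gamma}(\mathcal F)\ge\eta f$. Since $1-\eta=\lambda\eta$, the robust advantage is zero.

All classifiers below predict $1$ exactly when $v\le\theta(u)$, for a threshold function $\theta$.

**Part (i).** Let $u$ be constant, let the trigger subtract $r$ from $v$, and take $\theta=v_--r/2$. Exactly the clean target inputs are misclassified. So $\mathcal E(\mathcal F,\mathcal D_S)=\eta$, while $\mathcal E(\mathcal F,\mathcal D_P)\to(1-\alpha)\eta$ in probability.

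**Part (ii).** Let $u$ be constant and take $\theta=v_-$. All clean inputs are classified correctly, and all triggered non-target inputs lie in $R_{\mathcal F}$. Put $q=\mathbb P(z\in R_{\mathcal F}\mid y=1)$. Then $\mathcal E_P(\mathcal F,\mathcal D_S)=1-\eta+\eta q$. Also, $\mathcal E(\mathcal F,\mathcal D_P)-\alpha\eta q\to0$ in probability, uniformly over triggers. The function $1-\eta+\eta q-K\alpha\eta q$ is affine in $q\in[0,1]$, so it is at least $\min\{1-\eta,\ 1-K\alpha\eta\}>0$.

**The networks for parts (iii) and (iv).** We use the bit-extraction lemma of Lu et al. (2021). There is an absolute constant $c_0\ge1$ such that, for all positive integers $A$ and $L$, every function $\{0,\dots,A^2L^2-1\}\to\{0,1\}$ is computed by a ReLU network of width at most $c_0A$ and depth at most $c_0L$.

Take $A=\lfloor(W-1)/c_0\rfloor$, $L=\lfloor(D-1)/c_0\rfloor$ and $J=A^2L^2-1=\Theta(W^2D^2)$. Identify $u$ with the integer that it encodes in binary. Give each of the *light* values $u=1,\dots,J$ probability $\nu/J$, and give $u=0$ the remaining probability. The assumption on $N$ ensures $\nu\le1$ in both choices below.

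Since $r\le1/4$, applying $w\mapsto\mathrm{clip}(2w-\frac12)$ to the last $n-1$ coordinates recovers $u$ from any point of $B_r(x)$. This takes one layer of $2(n-1)$ units, and one more unit per layer carries $v$. Hence every two-valued threshold function on $\{0,\dots,J\}$ is realized in $\mathcal H_{W,D}$, on clean and triggered inputs alike.

**Part (iii).** Take $\nu=J/(8(1-\alpha)\eta N)$ and the trigger of part (i). The expected number of unpoisoned target samples with a light value is at most $((1-\alpha)\eta N+1)\nu\le J/4$. By Markov's inequality, with probability at least $1/2$ these samples miss at least $J/2$ light values.

Set $\theta(u)=v_--r/2$ on the missed light values and $\theta(u)=v_-$ elsewhere. This classifier fits $\mathcal D_P$. Its clean error is at least $\eta\nu/2=J/(16(1-\alpha)N)$.

**Part (iv).** Take $\nu=J/(8\alpha\eta N)$. The expected number of selected samples with a light value is at most $J/8$. So with probability at least $1/2$ they miss at least $J/2$ light values.

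Set $\theta(u)=v_-$ on the missed light values and $\theta(u)=v_-+r$ elsewhere. This classifier fits $\mathcal D_P$ for every trigger of budget $r$. It never predicts $1$ on a triggered non-target input with a missed value. Its poison error is therefore at least $(1-\eta)\nu/2=\lambda J/(16\alpha N)$, and $\lambda\ge(1+\lambda)/2$. ∎

## F. Proof of Proposition 4.8

**Part (i).** For a Borel set $U$ of positive standard Gaussian measure, $\mathbb E\,e^{\mathrm{dist}(Z,U)^2/4}\le1/\mathbb P(Z\in U)$ (Maurey, 1991). Hence two sets at Euclidean distance at least $d$ have Gaussian measures whose product is at most $e^{-d^2/4}$.

Fix $\mathcal F$. If $b_r(\mathcal F)\ge\eta/2$, then $a_r(\mathcal F)-\frac2\eta b_r(\mathcal F)\le0$. Otherwise, consider the subsets of the cube

$$
A=\{x:B_r(x)\subset R_{\mathcal F}\},\qquad A'=\{x:B_r(x)\cap R_{\mathcal F}=\emptyset\}.
$$

We have $\mathbb P(x\in A')\ge\eta-b_r(\mathcal F)\ge\eta/2$. A point of $A$ and a point of $A'$ are more than $2r$ apart, since otherwise their midpoint would lie in both balls. So $g^{-1}(A)$ and $g^{-1}(A')$ are at distance at least $2r/\sigma$. This gives $a_r(\mathcal F)\le\mathbb P(x\in A)\le\frac2\eta e^{-r^2/\sigma^2}$.

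**Part (ii).** Let $k=2^{n-1}$, and draw independent uniform signs $\varsigma_u$ for $u\in\{0,1\}^{n-1}$. Given the signs, let $u$ be uniform and $x=(\frac12+\varsigma_ur,\ u)$. Let $y=1$ if $\varsigma_u=-1$, and $y=2$ otherwise. The first coordinate separates the classes, and distinct support points are at $\ell_\infty$ distance $1$. Since $(\frac12,u)\in B_r(x)$,

$$
a_r(\mathcal F)-b_r(\mathcal F)\le\frac1k\sum_u\varsigma_u\mathbf 1\big((\tfrac12,u)\in R_{\mathcal F}\big).
$$

Take $W=D=\lfloor2^{n/8}\rfloor$. By Massart's finite class lemma and (7), the expected supremum of the right side over $\mathcal H_{W,D}$ is at most $\sqrt{2\ln\Pi(k)/k}=O(\sqrt n\,2^{-n/4})$.

This supremum is nonnegative, so with probability at least $1/2$ it is at most twice that bound. Also, $\eta\in[\frac13,\frac23]$ with probability tending to $1$. Some choice of signs has both properties. Smaller $W$ and $D$ follow by inclusion. ∎
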